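\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}}

\title{Greedy Best Responses for\\ Strategic Network Formation under Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the network formation game of Goyal et al.\ [WINE'16], players buy edges and immunization, and an adversary then destroys a connected set of unprotected players. Friedrich et al.\ [SAGT'17] proved that a best response against the maximum carnage adversary or the random attack adversary can be computed in polynomial time. Their proof compresses the network into auxiliary trees and analyzes a dynamic program on these trees.

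We give a short proof that needs neither step. A small subset-sum table supplies the edges along which an attack can spread. After guessing one further edge into a component, the player can buy her remaining edges into that component greedily. For both adversaries and arbitrary networks with $n$ players, the algorithm runs in time $\Oh(n^3)$ with unit-cost arithmetic. The previous worst-case bounds were $\Oh(n^5)$ and $\Oh(n^6)$, respectively.
\end{abstract}

\section{Introduction}

A link in a communication network gives access to other participants, but it also lets an infection pass. When nobody plans the network centrally, each participant has to weigh these two effects and decide whether protection is worth its price. Strategic network formation~\cite{JW96,BG00,Fab03} studies the networks that result from individual decisions of this kind.

An equilibrium is a more credible prediction if the players are able to find their optimal strategies. This cannot be taken for granted, since a player chooses among exponentially many sets of neighbors, and in the game of Fabrikant et al.~\cite{Fab03} the choice is NP-hard. The game with attack and immunization of Goyal et al.~\cite{Goyal16} is known to be tractable in this sense for two of its adversaries~\cite{Fri17}. We show that there is an elementary reason for this.

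\subsection{Related Work}

Goyal et al.~\cite{Goyal16} added attacks and immunization to the reachability model of Bala \& Goyal~\cite{BG00}. They considered three adversaries, called maximum carnage, random attack and maximum disruption, and asked for the complexity of computing a best response. Their welfare bounds for equilibria were later sharpened by Doubez et al.~\cite{DLW26}.

The closest work to ours is that of Friedrich et al.~\cite{Fri17}, who answered this question for the first two adversaries. They contract each component that contains an immunized node to a \emph{Meta Tree}, show that it suffices to connect to a single node or to leaves of this tree, and select the leaves by dynamic programming. If $k$ is the size of the largest Meta Tree, their run time is $\Oh(n^4+k^5)\subseteq\Oh(n^5)$ for maximum carnage. For random attack they derive $\Oh(n^5+nk^5)\subseteq\Oh(n^6)$, and their overview states $\Oh(n^4+nk^5)$. Àlvarez \& Messegué~\cite{AM23} simplified the definition of the tree. With a more elaborate dynamic program on it, they handled maximum disruption when the network built by the other players is connected. We know of no earlier proof that avoids such a tree.

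Our greedy step comes from a different area. Steel~\cite{Steel05} and Pardi \& Goldman~\cite{PG05} showed that greedy selection maximizes phylogenetic diversity, that is, the weight of the subtree spanned by a given number of leaves. The exchange in our proof of Lemma~\ref{lm:greedy} adapts their idea to nested sets with a price per element. Lemma~\ref{lm:chain}, which provides the nesting, is a variant of the familiar fact that the cut vertices separating two given nodes are linearly ordered.

\subsection{Our Contribution}

We prove the main theorem of~\cite{Fri17} with a better time bound. Run times count arithmetic operations and comparisons at unit cost.

\begin{theorem}\label{thm:main}
Let the adversary be maximum carnage or random attack. For all prices $\alpha,\beta>0$, every strategy profile of $n$ players and every player, a best response can be computed in time $\Oh(n^3)$. Hence one can decide in time $\Oh(n^4)$ whether a profile is a Nash equilibrium.
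\end{theorem}

We keep four ideas from~\cite{Fri17}: treating components separately, moving edges to immunized endpoints, using a knapsack table for entirely vulnerable components, and trying all choices for a first endpoint. What we remove is the central part of that proof, namely the construction of the Meta Tree, its structural lemmas, and the dynamic program with its inductions. One observation about nested sets and one exchange argument take their place. The proof is self-contained and uses no result from the cited papers.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the game. Section~\ref{sec:alg} presents the algorithm for maximum carnage, derives its correctness from two lemmas, proves these lemmas and bounds the run time. Section~\ref{sec:random} covers random attack with the same algorithm, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

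The $n$ players are the nodes of an undirected network. A strategy $(x,y)$ of a player consists of a set $x$ of other players, to each of whom she buys an edge, and a bit $y$. She is \emph{immunized} if $y=1$ and \emph{vulnerable} if $y=0$. She pays $\alpha|x|+\beta y$. The \emph{vulnerable regions} are the connected components of the subgraph induced by the vulnerable players.

The adversary draws a node uniformly from a set of \emph{targets} and destroys the vulnerable region of that node. For \emph{maximum carnage} the targets are the nodes in vulnerable regions of maximum size. For \emph{random attack} all vulnerable nodes are targets. If nobody is vulnerable, nothing is destroyed. A player's \emph{utility} is the expected size of her connected component after the attack, counted as $0$ if she is destroyed, minus her payment. A \emph{best response} maximizes her utility given the other strategies. A profile is a \emph{Nash equilibrium} if everybody plays a best response.

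Fix a player $a$ and the strategies of all others. Let $H$ be the network with $a$ deleted, and let $N$ be the set of players who buy an edge to $a$. From now on, a \emph{region} is a vulnerable region of $H$. Let $\Reg$ consist of all regions and the empty set. A \emph{piece} is a pair $(R,K)$, where $R\in\Reg$ and $K$ is a connected component of $H-R$. We say that the piece contains a node, or meets a set, if $K$ does. None of these objects depends on the strategy of $a$.

Now let $a$ play $(x,y)$. If $y=1$, the vulnerable regions of the whole network are those of $H$. If $y=0$, then $a$ and all regions meeting $N\cup x$ merge into one vulnerable region $A$, and the other regions stay as they are. In both cases, $a$ survives exactly if the set of destroyed nodes belongs to $\Reg$. Let $p(R)$ be the probability that this set equals $R$. Then the utility of $a$ is
\begin{equation}\label{eq:utility}
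u(x,y)=\sum_{R\in\Reg}p(R)\,b(R)-\alpha|x|-\beta y,
\qquad\text{where}\quad
b(R)=1+\sum_{\substack{K:\ (R,K)\text{ is a piece}\\ \text{meeting }N\cup x}}|K|.
\end{equation}

\section{The Best Response Algorithm}\label{sec:alg}

Throughout this section the adversary is maximum carnage.

\subsection{Key Observations}

\textbf{Observation 1:} An edge with an immunized endpoint changes no vulnerable region, so it has no influence on the attack. Choosing such edges means collecting the weights of the pieces they meet, at price $\alpha$ per edge.

\textbf{Observation 2:} A vulnerable player needs edges to vulnerable nodes only in components of $H$ that are entirely vulnerable. Only the number and the total size of these components matter, which leaves at most $n$ choices.

\textbf{Observation 3:} Once $a$ has an edge into a component of $H$, the pieces that a further edge into it would newly meet are nested. This makes the greedy choice optimal.

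\subsection{Main Algorithm}

A component of $H$ is \emph{free} if it contains neither an immunized node nor a node of $N$. In particular, it is a region. For every $z\ge0$ that is the total size of some collection of free components, take such a collection with the fewest members, and let $x_z$ contain one node from each member. The \emph{bases} are the strategy $(\emptyset,1)$ and the strategies $(x_z,0)$. There are at most $n+1$ of them.

Fix a base $(\bar x,y)$. A node of $H$ is \emph{safe} if it is immunized or if $y=1$. A \emph{completion} of the base is a strategy $(\bar x\cup x,y)$, where $x$ is a set of safe nodes. Note that $\bar x$ contains no safe node. All completions of the base have the same vulnerable regions, and hence the same probabilities $p(R)$. Give a piece $(R,K)$ \emph{weight} $0$ if it meets $N\cup\bar x$, and weight $p(R)|K|$ otherwise. Then~\eqref{eq:utility} yields
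\begin{equation}\label{eq:f}
u(\bar x\cup x,y)=u(\bar x,y)+f(x),
\quad\text{where}\quad
f(x)=(\text{total weight of the pieces meeting }x)-\alpha|x|.
\end{equation}
Algorithm~\ref{alg:main} maximizes $f$ for every base, one component at a time, using Algorithm~\ref{alg:greedy}.

\begin{algorithm}[ht]
\ForEach{base $(\bar x,y)$}{
  \ForEach{component $C$ of $H$}{
    $x_C\leftarrow$ a set maximizing $f$ among $\emptyset$ and the sets \textsc{Greedy}$(C,\rho)$ for safe $\rho\in C$\;
  }
  record the strategy $(\bar x\cup\bigcup_C x_C,\ y)$\;
}
\Return{a recorded strategy of maximum utility}\;
\caption{\textsc{BestResponse}}\label{alg:main}
\end{algorithm}

\begin{algorithm}[ht]
$x\leftarrow\{\rho\}$\;
\While{some safe $v\in C$ satisfies $f(x\cup\{v\})>f(x)$}{
  add to $x$ such a node $v$ with maximum $f(x\cup\{v\})$\;
}
\Return{$x$}\;
\caption{\textsc{Greedy}$(C,\rho)$}\label{alg:greedy}
\end{algorithm}

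The first node $\rho$ cannot itself be chosen greedily. For example, let $H$ be the path $1,2,3,4,5$ in which exactly $2$ and $4$ are vulnerable, and let $N=\emptyset$, $y=1$ and $\alpha=0.4$. The best single node is $3$, and \textsc{Greedy} extends it to $\{1,3,5\}$ with value $2.8$. However, $f(\{1,5\})=3.2$.

\subsection{Correctness of \textsc{BestResponse}}

We need two statements, which are proved in Sections~\ref{sec:bases} and~\ref{sec:greedy}.

\begin{lemma}\label{lm:bases}
Some best response is a completion of a base.
\end{lemma}

\begin{lemma}\label{lm:greedy}
For every base, every component $C$ of $H$ and every safe $\rho\in C$, the output of \textsc{Greedy}$(C,\rho)$ maximizes $f$ among all sets of safe nodes of $C$ that contain $\rho$.
\end{lemma}

\begin{theorem}\label{thm:correct}
\textsc{BestResponse} returns a best response.
\end{theorem}

\begin{proof}
Fix a base. By Lemma~\ref{lm:greedy}, $x_C$ maximizes $f$ among all sets of safe nodes of $C$. Every piece lies within one component of $H$, so $f(x)=\sum_C f(x\cap C)$ for every set $x$ of safe nodes. By~\eqref{eq:f}, the recorded strategy is therefore a best completion of the base. Lemma~\ref{lm:bases} finishes the proof.
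\end{proof}

\subsection{Edges to Vulnerable Nodes}\label{sec:bases}

We first describe how a vulnerable player influences the attack. Let $T$ be the set of targets that the adversary would have in the network $H$ alone.

\begin{lemma}\label{lm:attack}
There is a non-increasing function $c\ge0$ with at most three values such that, for every strategy $(x,0)$ of $a$,
\[
p(R)=c(|A|)\cdot|R\cap T|\qquad\text{for every region }R\not\subseteq A,
\]
and $p(R)=0$ for all other $R\in\Reg$. The probability that $a$ survives depends on $x$ only through $|A|$.
\end{lemma}

\begin{proof}
The destroyed set is either $A$ or a region outside $A$. Let $t$ be the maximum size of a region, with $t=0$ if there is none. If $|A|>t$, then $A$ is destroyed for sure. Otherwise $A$ is disjoint from $T$, because every region inside $A$ has fewer than $|A|\le t$ nodes. The target set is then $T$ if $|A|<t$, and $T\cup A$ if $|A|=t$. So for $s\ge1$ we take
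\[
c(s)=\frac1{|T|}\ \text{ if }s<t,\qquad
c(s)=\frac1{|T|+t}\ \text{ if }s=t,\qquad
c(s)=0\ \text{ if }s>t.
\]
In all three cases, $a$ survives with probability $c(|A|)\cdot|T|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:bases}]
Every strategy with $y=1$ is a completion of $(\emptyset,1)$. So consider a best response $(x,0)$, and let $F$ be the union of the free components. We modify $x$ in two steps. Neither step increases $|x|$ or decreases the expected number of nodes that $a$ reaches.

\textbf{Step 1:} Consider each vulnerable $v\in x\setminus F$. If the region of $v$ has an immunized neighbor in $H$, replace $v$ by such a neighbor. Otherwise delete $v$. In the latter case the region is a whole component of $H$ that is not free, so it contains a node of $N$.

The set $A$ can only shrink, so by Lemma~\ref{lm:attack} no $p(R)$ decreases. Suppose that $p(R)>0$ before the step. Then $R$ is disjoint from the old set $A$, which includes the region of each removed node $v$. In $H-R$, the node $v$ is thus still connected to its replacement or to a node of $N$. Hence $b(R)$ does not decrease either.

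\textbf{Step 2:} Now all nodes of $x\setminus F$ are immunized. Let $z$ be the total size of the free components meeting $x$, and replace $x\cap F$ by $x_z$. By the choice of $x_z$, this does not increase $|x|$.

The set $A\setminus F$ and the number $|A\cap F|=z$ stay the same. By Lemma~\ref{lm:attack}, so do the survival probability of $a$ and $p(R)$ for every region $R$ outside $F$. Consequently, so does the probability that $a$ survives and nothing outside $F$ is destroyed. Whenever $a$ survives, she reaches exactly $z$ nodes of $F$, namely $A\cap F$. What she reaches outside $F$ is determined by $N$, by $x\setminus F$ and by the destroyed nodes outside $F$. Hence she reaches the same expected number of nodes as before.

The resulting strategy is a best response and a completion of $(x_z,0)$.
\end{proof}

\subsection{Greedy Partner Selection}\label{sec:greedy}

The next lemma is all we need to know about the structure of pieces.

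\begin{lemma}\label{lm:chain}
Let $v$ and $\rho$ lie in the same component of $H$. If two pieces $(R,K)$ and $(R',K')$ both contain $v$ and neither contains $\rho$, then $K\subseteq K'$ or $K'\subseteq K$.
\end{lemma}

\begin{proof}
Suppose not. Then $R\ne R'$, so $R$ and $R'$ are disjoint. The connected set $K$ has nodes both inside and outside $K'$. Every edge leaving $K'$ ends in $R'$, so $K$ meets $R'$. As $R'$ is connected and disjoint from $R$, it follows that $R'\subseteq K$. By symmetry, $R\subseteq K'$. Thus no edge of $H$ leaves $K\cup K'$. This set contains $v$, so it contains $\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:greedy}]
Call a set \emph{optimal} if it maximizes $f$ among the sets of safe nodes of $C$ that contain $\rho$. We maintain the invariant that the current set $x$ is contained in an optimal set $x^*$. It holds for $x=\{\rho\}$.

Call a piece \emph{open} if it does not meet $x$, and let $g(v)$ be the total weight of the open pieces containing $v$. Adding a node $v\notin x$ changes $f(x)$ by $g(v)-\alpha$. Since weights are non-negative,
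\[
f(x^*)-f(x)\le\sum_{q\in x^*\setminus x}\bigl(g(q)-\alpha\bigr).
\]
If the algorithm stops, no term of this sum is positive, and so $x$ is optimal.

Otherwise the algorithm adds a safe node $v\in C\setminus x$ with maximum $g(v)$. We may assume $v\notin x^*$. Adding $v$ improves $x$, so $x^*\ne x$. Open pieces do not contain $\rho$, so by Lemma~\ref{lm:chain} those containing $v$ form a chain under inclusion. Choose $q\in x^*\setminus x$ lying in as many members of this chain as possible. A member that does not contain $q$ then misses all of $x^*$. Indeed, it misses $x$, and any node in it also lies in every member containing $q$, hence in more members than $q$.

Now replace $q$ by $v$ in $x^*$. This gains every open piece containing $v$ but not $q$. It can lose only open pieces containing $q$ but not $v$. Hence $f$ grows by at least $g(v)-g(q)\ge0$, and the new set is an optimal set containing $x\cup\{v\}$.
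\end{proof}

\subsection{Cost Analysis}

\begin{theorem}\label{thm:cost}
\textsc{BestResponse} runs in time $\Oh(n^4)$. If the results of \textsc{Greedy} are shared between bases, it runs in time $\Oh(n^3)$.
\end{theorem}

\begin{proof}
\emph{Pieces.} We have $|\Reg|\le n$, and one graph search for each $R\in\Reg$ lists all pieces in total time $\Oh(n^3)$. Pieces with the same $R$ are disjoint. So each node lies in at most $n$ pieces, and all pieces together have size at most $n^2$. For a given base, computing $p$ and the weights, or evaluating~\eqref{eq:utility} or $f$, therefore takes time $\Oh(n^2)$.

\emph{Bases.} Let $F_1,\dots,F_m$ be the free components, and let $d(j,z)$ be the least number of sets among $F_1,\dots,F_j$ with total size $z$, or $\infty$ if there is no such collection. Then $d(0,0)=0$ and
\[
d(j,z)=\min\bigl\{d(j-1,z),\ 1+d(j-1,z-|F_j|)\bigr\}.
\]
Filling this table and tracing back gives all sets $x_z$ in time $\Oh(n^2)$.

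\emph{Greedy.} We maintain the values $g(v)$. When a piece ceases to be open, we subtract its weight from the values of its nodes. This happens at most once per piece. Apart from these updates, each of the at most $n$ rounds takes time $\Oh(n)$. So one call costs $\Oh(n^2)$. There are at most $n$ calls for each of at most $n+1$ bases, which proves the first bound.

\emph{Sharing.} Consider the bases with $y=0$ and a component $C$ that contains a safe node. Then $C$ is not free, so it meets no $x_z$. By Lemma~\ref{lm:attack}, the weight of a piece $(R,K)$ in $C$ with $\emptyset\ne R\subseteq C$ depends on the base only through $c(|A|)$. Every other piece in $C$ has $K=C$ and meets every non-empty subset of $C$. Hence, for two bases with the same value $c(|A|)$, the functions $f$ differ by a constant on the non-empty subsets of $C$. A best non-empty set of safe nodes of $C$ for one of these bases is thus also best for the other.

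It therefore suffices to call \textsc{Greedy} for $(\emptyset,1)$ and for one base per value of $c$, that is, for at most four bases. Each other base only compares the stored set in each component with $\emptyset$, which takes one pass over the pieces. The total time is $\Oh(n^3)$.
\end{proof}

\section{Random Attack Adversary}\label{sec:random}

Apart from Lemma~\ref{lm:attack}, Section~\ref{sec:alg} uses only that the attack probabilities are determined by the vulnerable regions and can be computed from them in linear time. This is also true for random attack, so it remains to check the lemma.

Here $T$ is the set of all vulnerable nodes of $H$. If $a$ is vulnerable, the target set is $T\cup\{a\}$. So Lemma~\ref{lm:attack} holds with the constant function $c=1/(|T|+1)$, and $a$ survives with probability $1-|A|/(|T|+1)$.

Thus Theorems~\ref{thm:correct} and~\ref{thm:cost} hold for both adversaries. To test for a Nash equilibrium, we compare the utility of each player with that of her best response. This completes the proof of Theorem~\ref{thm:main}.

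\section{Conclusion}\label{sec:concl}

Against the maximum carnage and random attack adversaries, a best response can be found by fixing one of at most $n+1$ bases, guessing one edge per component and continuing greedily. The greedy step is exact because the pieces that contain one node and avoid another node of the same component are nested.

\paragraph{Future Work}
Our argument does not cover the maximum disruption adversary. There, even an edge with an immunized endpoint can change the targets, so~\eqref{eq:f} fails. It would be interesting to see whether Lemma~\ref{lm:chain} can still shorten the dynamic program of~\cite{AM23}.

\end{document}
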